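# Minimax estimation of the copula correlation matrix for elliptical factor copulas with arbitrary factor strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the correlation matrix $\Sigma=\Theta^*+V^*$ of a $d$-dimensional elliptical copula from $n$ observations. Here $V^*$ is diagonal and $\Theta^*$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$. In the oracle inequality of Wegkamp and Zhao, each retained factor costs at least of order $\|\Sigma\|_2\,d\log(d)/n$, and the retained eigenvectors must be incoherent. We reduce the cost of the $j$th factor to order $(1+\lambda_j)d/n$, drop the condition on the eigenvectors, and keep the leading constant one. The estimator is a closed-form function of Kendall's tau. A matching lower bound shows that it is rate-optimal for every sequence of factor strengths, in every Ky Fan $(2,k)$-norm from the operator norm to the Frobenius norm. The nuclear norm program of Wegkamp and Zhao, suitably retuned, satisfies the same oracle inequality up to a logarithm, again without incoherence.

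## 1. Introduction

### 1.1. Background

Let $X\in\mathbb R^d$ have continuous marginals and an elliptical copula with correlation matrix $\Sigma$. The marginals and the characteristic generator are unknown. Given independent copies $X^1,\dots,X^n$, put
$$
\widehat T=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{sgn}(X^i-X^j)\operatorname{sgn}(X^i-X^j)^T,\qquad T=\mathbb E\widehat T .
$$
The entrywise identity $\Sigma=\sin(\frac\pi2T)$ leads to the plug-in estimator $\widehat\Sigma=\sin(\frac\pi2\widehat T)$.

Wegkamp and Zhao [17] and Han and Liu [7] bounded $\|\widehat\Sigma-\Sigma\|_2$, with probability $1-O(\alpha)$, by a multiple of $\|\Sigma\|_2^{1/2}f+f^2$, where $f^2=d\log(2d/\alpha)/n$. For Gaussian copulas, Mitra and Zhang [14] obtained the expected error $O(\|\Sigma\|_2(\sqrt{d/n}+d/n))$. Barber and Kolar [1] showed that $\operatorname{sgn}(X^1-X^2)$ is sub-Gaussian for every elliptical copula, with a constant depending on the condition number of $\Sigma$; see also [19].

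The main result of [17] concerns the factor model
$$
\Sigma=\Theta^*+V^*,\qquad \Theta^*\succeq0,\quad V^*\succeq 0\text{ diagonal}. \tag{1.1}
$$
Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Theta^*$. By [17, Theorem 3.2], a nuclear norm penalized fit to the off-diagonal entries of $\widehat\Sigma$ has, with probability exceeding $1-2\alpha$, squared Frobenius error at most
$$
\min_{0\le r\le R}\Big\{\sum_{j>r}\lambda_j^2+8r\bar\mu^2\Big\},\qquad \bar\mu^2\asymp\|\Sigma\|_2f^2+f^4. \tag{1.2}
$$
The restriction $r\le R$ is an incoherence condition: the projection onto the first $r$ eigenvectors of $\Theta^*$ must have entries at most $1/9$ in absolute value. The authors of [17] leave open how a lower bound should depend on $\|\Sigma\|_2$. They also point out that (1.2) improves on the plug-in estimator only when $r\|\Sigma\|_2\lesssim d$.

### 1.2. Proposed research

We replace (1.2), at any fixed confidence level, by
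$$
\min_{0\le r\le d}\Big\{\sum_{j>r}\lambda_j^2+C\,\frac dn\sum_{j\le r}(1+\lambda_j)\Big\}, \tag{1.3}
$$
and prove that this order is optimal for every spectrum.

A sharper operator norm bound inserted into (1.2) would still charge every factor for the strongest one. In Section 2 we therefore split $\widehat\Sigma-\Sigma$ into two parts. The noise created by the strong factors is controlled in Frobenius norm. What remains has an operator norm that does not depend on those factors.

In Section 3 we derive (1.3) from this splitting, using a threshold that involves neither $\Sigma$ nor $\widehat T$. We also analyze the program of [17] without incoherence and state the lower bound. Sections 4–6 contain the proofs.

### 1.3. Notation

Throughout, $n,d\ge2$, and $C$ denotes an absolute constant that may change from line to line. The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the Ky Fan $(2,k)$-norm is
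$$
\|M\|_{(k)}=(\sigma_1^2+\dots+\sigma_k^2)^{1/2}.
$$
We write $\circ$ for the Hadamard product and $M_o$ for $M$ with its diagonal set to zero. The space of symmetric matrices with zero diagonal is $\mathcal H$.

Fix $0<\alpha<1$ and put $x=\log(2/\alpha)$. A nonrandom number $\delta$ is *admissible* if
$$
\delta\ge\frac{d+\|\Sigma\|_2\,x}{n}. \tag{1.4}
$$
Since $\|\Sigma\|_2\le d$, the known quantity $\delta=d\log(2e/\alpha)/n$ is always admissible. The choice $\delta=2d/n$ is admissible for $\alpha=2\exp(-d/\|\Sigma\|_2)$.

## 2. The error of the plug-in estimator

No factor structure is assumed in this section.

### 2.1. Splitting $\widehat T-T$

**Theorem 2.1.** *Let $\Sigma=A+B$ with $A,B$ nonrandom and positive semidefinite, and let $\delta$ be admissible. Then $\widehat T-T=\Delta_1+\Delta_2$ for symmetric matrices that satisfy, with probability at least $1-\alpha$,*
$$
\|\Delta_1\|_F\le156\sqrt{\delta\operatorname{tr}A},\qquad 
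\|\Delta_2\|_2\le312\max\{\sqrt{\delta\|B\|_2},\ \delta\}.
$$

*Proof.* See Section 4.3. ∎

Mitra and Zhang [14] also separate a term bounded in operator norm from a remainder bounded in Frobenius norm. Their splitting comes from the Hoeffding decomposition, and the bound on its first term involves $\|\Sigma\|_2$. Ours follows an arbitrary decomposition of $\Sigma$, so the large eigenvalues can be placed in $A$.

### 2.2. Splitting $\widehat\Sigma-\Sigma$

**Theorem 2.2.** *Let $C_1=2500$. Under the assumptions of Theorem 2.1, $\widehat\Sigma-\Sigma=E_1+E_2$ for matrices $E_1,E_2\in\mathcal H$ that satisfy, with probability at least $1-\alpha$,*
$$
\|E_1\|_F\le C_1\sqrt{\delta\operatorname{tr}A},\qquad 
\|E_2\|_2\le C_1\max\{\sqrt{\delta\|B\|_2},\ \delta\}. \tag{2.1}
$$
*Consequently, for each $1\le k\le d$, with probability at least $1-\alpha$,*
$$
\|\widehat\Sigma-\Sigma\|_{(k)}^2\le4C_1^2\,\delta\sum_{j\le k}\big(\lambda_j(\Sigma)+\delta\big), \tag{2.2}
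$$
*where $\lambda_j(\Sigma)$ is the $j$th largest eigenvalue of $\Sigma$.*

*Proof.* See Section 4.4. ∎

For $k=1$ and fixed $\alpha$, inequality (2.2) gives the order of the error of a Gaussian sample covariance matrix [10]. For larger $k$, an operator norm bound alone would give $k\lambda_1(\Sigma)$ where (2.2) has the sum of the first $k$ eigenvalues.

## 3. Estimation in the factor model

We now assume (1.1). Let $\Theta_r^*$ be the part of the eigen-decomposition of $\Theta^*$ corresponding to $\lambda_1,\dots,\lambda_r$.

### 3.1. The refined estimators: Preliminaries

Let $N$ be the smallest power of two with $N\ge d$, and retain $d$ rows of a Hadamard matrix of order $N$. Let $D_1,\dots,D_N$ be the diagonal matrices whose diagonals are the resulting columns. Define
$$
\Pi_hM=\tfrac12(M-D_hMD_h).
$$
The signs in $D_h$ divide the coordinates into two groups, and $\Pi_h$ keeps the entries that join different groups. Orthogonality of the rows gives
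$$
M_o=\frac2N\sum_{h=1}^N\Pi_hM. \tag{3.1}
$$
This is the usual decoupling identity [16, Section 6.1], with pairwise independent signs.

For $\mu>0$, let $\eta(t)=\operatorname{sgn}(t)(|t|-\mu)_+$ act on symmetric matrices through their eigenvalues. The *block estimator* is
$$
\overline\Sigma=I_d+\frac2N\sum_{h=1}^N\eta(\Pi_h\widehat\Sigma). \tag{3.2}
$$
It requires fewer than $2d$ eigen-decompositions. We also study the estimator of [17],
$$
\widetilde\Sigma=I_d+\widetilde\Theta_o,\qquad 
\widetilde\Theta\in\mathop{\arg\min}_{\Theta\in\mathbb R^{d\times d}}\Big\{\tfrac12\|\Theta_o-\widehat\Sigma_o\|_F^2+\mu\|\Theta\|_*\Big\}. \tag{3.3}
$$

### 3.2. The refined estimators: Main result

**Theorem 3.1.** *There are absolute constants $C_0,C$ with the following property. Let $\delta$ be admissible and set $\mu=C_0\sqrt{\delta(1+\delta)}$. With probability at least $1-\alpha$,*
$$
\|\overline\Sigma-\Sigma\|_F^2\le\min_{0\le r\le d}\Big\{\sum_{j>r}\lambda_j^2+C\delta\sum_{j\le r}(1+\lambda_j)\Big\} \tag{3.4}
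$$
*and*
$$
\|\widetilde\Sigma-\Sigma\|_F^2\le\min_{0\le r\le d}\Big\{\sum_{j>r}\lambda_j^2+C\delta\sum_{j\le r}\big(\log(e+1/\delta)+\lambda_j\big)\Big\}. \tag{3.5}
$$

**Theorem 3.2.** *With the same $\mu$, for each $1\le k\le d$, with probability at least $1-\alpha$,*
$$
\|\overline\Sigma-\Sigma\|_{(k)}^2\le C\sum_{j\le k}\min\{\lambda_j^2,\ \delta(1+\lambda_j)\}. \tag{3.6}
$$

*Proofs.* See Section 5. ∎

We compare these bounds with (1.2), taking $\delta=d\log(2e/\alpha)/n$.

1. Since $1+\lambda_j\le2\|\Sigma\|_2$, inequality (3.4) implies (1.2) for the block estimator, up to the numerical constant in the estimation term. Since $\sum_j\lambda_j\le d$, its right-hand side is also at most $C\delta d$, the usual bound for the plug-in estimator.

2. The gain can be a power of $d$. Take $\lambda_1=\sqrt d$, about $\sqrt d$ further eigenvalues equal to one, $n=d^2$, and $\alpha$ fixed. Even with incoherent eigenvectors and with its logarithm deleted, (1.2) is of order one. The bound (3.4) is of order $d^{-1/2}$.

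3. The bounds (3.4) and (3.5) have the same order if $n\lesssim d$, or if the retained eigenvalues average at least $\log(e+n/d)$. We do not decide whether the logarithm is necessary for the program (3.3) in the other cases.

4. The constant $C_0$ can be computed from the proof, but it is large and we have not optimized it. One can instead use in (3.2) one sixth of the regularization parameter of [17]. This gives (1.2) with its original constants and without the restriction $r\le R$; see the remark after Proposition 5.3.

5. Neither estimator need be positive semidefinite. The Frobenius projection onto the convex set of correlation matrices cannot increase the Frobenius distance to $\Sigma$, so it preserves (3.4) and (3.5).

Oracle inequalities with leading constant one for nuclear norm penalties appear in [11, 12]. In [17], the missing diagonal is handled by a dual certificate, whose construction requires incoherence. Our proof uses no certificate.

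### 3.3. Optimality

For $\ell_1\ge\dots\ge\ell_d\ge0$ with $\sum_j\ell_j\le d$, let $\mathcal C(\ell)$ be the set of correlation matrices that admit a decomposition (1.1) with $\lambda_j\le\ell_j$ for all $j$. The spectrum of any $\Theta^*$ in (1.1) is an allowed choice of $\ell$.

**Theorem 3.3.** *For every such $\ell$, every $1\le k\le d$, and every estimator $\check\Sigma$ based on $n$ observations from $N(0,\Sigma)$,*
$$
\sup_{\Sigma\in\mathcal C(\ell)}\mathbb P_\Sigma\Big\{\|\check\Sigma-\Sigma\|_{(k)}^2\ge2^{-24}\sum_{j\le k}\min\Big(\ell_j^2,\ \frac dn(1+\ell_j)\Big)\Big\}\ge\frac14 .
$$

*Proof.* See Section 6. ∎

The value $\delta=4d/n$ is always admissible for $\alpha=1/10$. By Theorems 3.2 and 3.3, the block estimator with this single tuning attains the minimax rate in probability for all $\ell$, $k$, $n$ and $d$. Not knowing the marginals and the generator costs only a constant factor.

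If $r$ factors have a common strength $\lambda\ge\max(1,d/n)$ and $r\lambda\le d$, the squared Frobenius rate is $r\lambda d/n$. This answers the question in [17]: the operator norm factor is necessary for factors of equal strength, and in general the correct dependence is through the sum in (1.3). Related lower bounds for covariance matrices are given in [2, 12, 13]. The class $\mathcal C(\ell)$ differs from those considered there in fixing the diagonal and constraining each eigenvalue separately.

## 4. Proofs for Section 2

We use the Orlicz norm
$$
\|Y\|_\psi=\inf\{\sigma>0:\ \mathbb E\exp(Y^2/(4\sigma^2))\le\sqrt2\}.
$$
It is at most one for a standard normal variable, and for any variable with $|Y|\le1$. We need three elementary facts.

**(a)** If $\mathbb Ee^{tY}\le e^{t^2\sigma^2/2}$ for all $t$, then $\|Y\|_\psi\le\sigma$. To see this, integrate over $t\sim N(0,1/(2\sigma^2))$.

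**(b)** For a random vector $Y$, we have $\||Y|\|_\psi^2\le\sum_j\|Y_j\|_\psi^2$, by convexity of the exponential.

**(c)** If $|Y|\le|Y_1Y_2|$ and $\|Y_1\|_\psi\|Y_2\|_\psi\le K$, then
$$
\log\mathbb Ee^{tY}\le t\,\mathbb EY+7K^2t^2\qquad\text{for }0\le t\le1/(4K).
$$
Indeed, the arithmetic–geometric mean inequality and convexity give $\mathbb Ee^{|Y|/(4K)}\le\sqrt2$. The exponential series gives $e^{tY}\le1+tY+(4Kt)^2(e^{|Y|/(4K)}-1)$, and $16(\sqrt2-1)<7$.

### 4.1. Splitting the sign vector

The law of $\operatorname{sgn}(X^1-X^2)$ depends only on the copula, so we may take $X$ elliptical with scatter matrix $\Sigma$. Then $X^1-X^2$ is centered elliptical. By [3], it is distributed as $\varrho Lu$, where $LL^T=\Sigma$, the vector $u$ is uniform on the sphere of $\mathbb R^{\operatorname{rank}\Sigma}$, and $\varrho\ge0$. Continuity of the marginals forces $\varrho>0$ almost surely. Hence, as observed in [1], $\operatorname{sgn}(X^1-X^2)$ has the law of
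$$
s=\operatorname{sgn}(G),\qquad G\sim N(0,\Sigma).
$$

We use the Gaussian Hölder inequality of Chen, Dafnis and Paouris [5, Theorem 1(i)], a form of the Brascamp–Lieb inequality. If $Y$ is centered Gaussian with covariance $M\preceq p\,(I\circ M)$ and the $f_i$ are nonnegative and measurable, then
$$
\mathbb E\prod_if_i(Y_i)\le\prod_i\big(\mathbb Ef_i(Y_i)^p\big)^{1/p}. \tag{4.1}
$$
The device of conditioning on one Gaussian summand in the next proof comes from [1, Lemma 4.5], where the other summand has covariance $\lambda_{\min}(\Sigma)I_d$.

**Lemma 4.1.** *On a suitable probability space, $s=\zeta+\xi$, where $|\xi|\le2\sqrt d$ and, for all $v\in\mathbb R^d$,*
$$
\||\zeta|\|_\psi^2\le2\operatorname{tr}A,\qquad
\|v^T\xi\|_\psi^2\le2\|B\|_2|v|^2,\qquad
\|v^Ts\|_\psi^2\le\|\Sigma\|_2|v|^2.
$$

*Proof.* Write $G=G'+G''$ with independent $G'\sim N(0,A)$ and $G''\sim N(0,B)$. Let $J=\{i:B_{ii}\ge1/2\}$. Set $\zeta_i=\mathbb E[s_i\mid G']$ for $i\in J$, set $\zeta_i=s_i$ otherwise, and put $\xi=s-\zeta$.

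For $i\in J$, with $\Phi$ the standard normal distribution function,
$$
|\zeta_i|=|2\Phi(G_i'/\sqrt{B_{ii}})-1|\le\sqrt2\,|G_i'|.
$$
For $i\notin J$, we have $\zeta_i^2=1<2A_{ii}$. In both cases $\|\zeta_i\|_\psi^2\le2A_{ii}$, and (b) gives the first bound.

Given $G'$, each $\xi_i$ with $i\in J$ is a centered function of $G_i''$ with values in an interval of length two. The other coordinates of $\xi$ vanish. Inequality (4.1) applies to $(G_i'')_{i\in J}$ with $p=2\|B\|_2$. Together with Hoeffding's lemma, it gives
$$
\mathbb E[e^{v^T\xi}\mid G']\le\prod_{i\in J}\big(e^{p^2v_i^2/2}\big)^{1/p}\le e^{p|v|^2/2}.
$$
Now (a) gives the second bound. The same argument applied to $G$, with $p=\|\Sigma\|_2$, gives the third. ∎

### 4.2. A deviation bound for matrix $U$-statistics

For a bounded random symmetric matrix $W$ on the space of Lemma 4.1, let $\kappa_W(z)=\mathbb E[W\mid s=z]$ and
$$
\Delta(W)=\frac1{n(n-1)}\sum_{i\ne j}\kappa_W\big(\operatorname{sgn}(X^i-X^j)\big)-\mathbb EW.
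$$
The map $\Delta$ is linear, and $\Delta(ss^T)=\widehat T-T$.

We treat two norms together by writing $\|M\|=\sup_{a\in\mathcal A}\langle M,Q(a)\rangle$. For the Frobenius norm, $Q(a)=a$ and $\mathcal A$ is the Frobenius unit sphere of $\mathbb R^{d\times d}$. For the operator norm, $Q(u,v)=uv^T$ and $\mathcal A\subset\mathbb R^{2d}$ consists of the pairs of unit vectors.

Let $g$ be a standard Gaussian element of the space containing $\mathcal A$, independent of everything else. In both cases, for $a\in\mathcal A$ and $y>0$, we have $|a|^2\le2$ and $\mathbb EQ(a+g/\sqrt y)=Q(a)$.

**Lemma 4.2.** *Let $y>0$. Suppose that, for every $a\in\mathcal A$, the variable $\langle W,Q(a+g/\sqrt y)\rangle$ satisfies the hypothesis of* (c) *with constant $K$. Then, with probability at least $1-e^{-y}$,*
$$
\|\Delta(W)\|\le26K\max\{\sqrt{y/n},\ y/n\}.
$$

*Proof.* We combine the variational method of [4, 18] with Hoeffding's averaging argument [8]. Let $m=\lfloor n/2\rfloor$, let $W_1,\dots,W_m$ be independent copies of $W$, and put $\overline W=m^{-1}\sum_iW_i-\mathbb EW$. For $0<t\le1/(4K)$, define
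$$
\Lambda(\theta)=\log\mathbb Ee^{t\langle W,Q(\theta)\rangle},\qquad 
F(\theta)=t\sum_i\langle W_i,Q(\theta)\rangle-m\Lambda(\theta).
$$
Let $\pi_a$ be the law of $a+g/\sqrt y$. For $a\in\mathcal A$, its Kullback–Leibler divergence from $\pi_0$ is at most $y$. The Donsker–Varadhan inequality therefore gives
$$
\int F\,d\pi_a\le y+\log\int e^F\,d\pi_0 .
$$
By Jensen's inequality and (c), $\int\Lambda\,d\pi_a\le t\langle\mathbb EW,Q(a)\rangle+7K^2t^2$. Taking the supremum over $a$, we obtain
$$
tm\|\overline W\|\le y+7mK^2t^2+\log\int e^F\,d\pi_0.
$$
Since $\mathbb E\int e^Fd\pi_0=1$, it follows that $\mathbb Ee^{tm\|\overline W\|}\le e^{y+7mK^2t^2}$.

The statistic $\Delta(W)$ is an average, over permutations of the sample, of centered means over $m$ disjoint pairs. Each such mean has the law of the conditional expectation of $\overline W$ given the $m$ sign vectors. Two applications of Jensen's inequality give $\mathbb Ee^{tm\|\Delta(W)\|}\le\mathbb Ee^{tm\|\overline W\|}$. Hence, with probability at least $1-e^{-y}$,
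$$
\|\Delta(W)\|\le\frac{2y}{tm}+7K^2t.
$$
Take $t=\min\{1,\sqrt{y/n}\}/(4K)$ and use $m\ge n/3$. ∎

### 4.3. Proof of Theorem 2.1

Set
$$
\Delta_1=\Delta(\zeta s^T+\xi\zeta^T),\qquad\Delta_2=\Delta(\xi\xi^T).
$$
The two arguments are symmetric and add up to $ss^T$.

*The operator norm part.* Put $b=\|B\|_2$. If $b=0$, then $\xi=0$. Otherwise take $y=n\delta/b$. By (1.4), $y\ge x$ and $d/y\le b$. For a unit vector $u$ and an independent standard Gaussian vector $g$,
$$
\|(u+g/\sqrt y)^T\xi\|_\psi\le\sqrt{2b}+2\sqrt{d/y}\le\sqrt{12b}.
$$
Lemma 4.2 with $K=12b$ gives the bound on $\Delta_2$ with probability at least $1-\alpha/2$.

*The Frobenius part.* If $A=0$, then $\zeta=0$. Suppose that $A\ne0$ and $x\le n$. Take $y=x$ and $W=\zeta s^T+\xi\zeta^T$. Then $\|W\|_F\le3\sqrt d\,|\zeta|$, and $\langle W,g\rangle=\|W\|_F\,\gamma$ for a variable $\gamma$ with $\|\gamma\|_\psi\le1$. For $\|a\|_F=1$,
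$$
|\langle W,a+g/\sqrt x\rangle|\le|\zeta|\,\big(|as|+|a^T\xi|+3\sqrt{d/x}\,|\gamma|\big).
$$
By Lemma 4.1 and (b), the second factor has $\psi$-norm at most
$$
(1+\sqrt2)\sqrt{\|\Sigma\|_2}+3\sqrt{d/x}\le3\sqrt{2n\delta/x}.
$$
Lemma 4.2 with $K=6\sqrt{n\delta\operatorname{tr}(A)/x}$ gives the bound on $\Delta_1$ with probability at least $1-\alpha/2$.

Finally, if $x>n$, then $\delta\ge\|\Sigma\|_2$. We use the decomposition $(0,\Sigma)$ in place of $(A,B)$. It gives $\Delta_1=0$ and $\|\Delta_2\|_2\le312\delta$, which suffices. ∎

### 4.4. Proof of Theorem 2.2

We apply the power series idea of [17, Lemma 4.3] to a divided difference, which avoids a second-order remainder. Write $\sin(\pi t/2)=\sum_{j\ge1}c_jt^j$. Then $\widehat\Sigma-\Sigma=H\circ(\widehat T-T)$, where
$$
H=\sum_{j\ge1}c_j\sum_{i=0}^{j-1}\widehat T^{\circ i}\circ T^{\circ(j-1-i)}.
$$
Almost surely, $\widehat T$ and $T$ are correlation matrices. By the Schur product theorem, so is every Hadamard product in this sum. Hadamard multiplication by a correlation matrix is a contraction in Frobenius norm, and also in operator norm [9, Theorem 5.5.18]. Since
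$$
\sum_jj|c_j|=\tfrac\pi2\cosh\tfrac\pi2<4,
$$
we have $\|H\circ M\|\le4\|M\|$ in both norms. Put $E_i=(H\circ\Delta_i)_o$. Because $\widehat\Sigma-\Sigma$ has zero diagonal and $\|M_o\|_2\le2\|M\|_2$, inequality (2.1) follows.

For (2.2), let $A$ be the part of $\Sigma$ corresponding to its $k$ largest eigenvalues. Then $k\|B\|_2\le\operatorname{tr}A$. Insert (2.1) into $\|E_1+E_2\|_{(k)}^2\le2\|E_1\|_F^2+2k\|E_2\|_2^2$. ∎

## 5. Proofs of Theorems 3.1 and 3.2

### 5.1. Preliminaries

The orthogonal projection $\Pi_h$ is a contraction in every unitarily invariant norm. It at most doubles the rank, and $\Pi_hM=\Pi_hM_o$. Hence (3.1) implies
$$
\|M_o\|_{(k)}\le2\|M\|_{(k)},\qquad \|M_o\|_*\le4\operatorname{rank}(M)\|M_o\|_2. \tag{5.1}
$$

Let $\chi(t)=t-\eta(t)$, which clips $t$ to $[-\mu,\mu]$. Recall that $\eta$ is the proximal map of $\mu\|\cdot\|_*$ [6]. For symmetric $M$ and $Z$, this means that $M=\eta(Z)$ if and only if $Z-M\in\mu\,\partial\|M\|_*$.

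For $Y\in\mathcal H$, define
$$
\overline{\mathcal T}(Y)=\frac2N\sum_h\eta(\Pi_hY),\qquad\widetilde{\mathcal T}(Y)=M_o,
$$
where $M$ minimizes $\frac12\|M_o-Y\|_F^2+\mu\|M\|_*$. Strict convexity in $M_o$ shows that $M_o$ is unique. By symmetrization we may take $M$ symmetric. The two estimators are $I_d+\overline{\mathcal T}(\widehat\Sigma_o)$ and $I_d+\widetilde{\mathcal T}(\widehat\Sigma_o)$. Below, $\mathcal T$ stands for either map.

**Lemma 5.1.** *For $Y,Y'\in\mathcal H$ and $U=\mathcal T(Y)-\mathcal T(Y')$,*
$$
\|U\|_F^2\le\langle U,Y-Y'\rangle,\qquad\|Y-\mathcal T(Y)\|_2\le2\mu.
$$

*Proof.* For $\widetilde{\mathcal T}$, the optimality condition is
$$
\Psi:=Y-M_o\in\mu\,\partial\|M\|_*. \tag{5.2}
$$
Thus $\|\Psi\|_2\le\mu$. Since $\Psi$ and $\Psi'$ have zero diagonal, monotonicity of the subdifferential gives $0\le\langle\Psi-\Psi',M-M'\rangle=\langle Y-Y'-U,U\rangle$.

For $\overline{\mathcal T}$, put $U_h=\eta(\Pi_hY)-\eta(\Pi_hY')$. Conjugation by $D_h$ changes the sign of $\Pi_hY$, and $\eta$ is odd, so $\Pi_hU_h=U_h$. Each off-diagonal entry of $U$ is therefore the average of the corresponding entries of $N/2$ of the matrices $U_h$. Jensen's inequality and monotonicity of the subdifferential give
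$$
\|U\|_F^2\le\frac2N\sum_h\|U_h\|_F^2\le\frac2N\sum_h\langle U_h,\Pi_h(Y-Y')\rangle=\langle U,Y-Y'\rangle.
$$
Finally, $Y-\overline{\mathcal T}(Y)=\frac2N\sum_h\chi(\Pi_hY)$ has operator norm at most $2\mu$. ∎

### 5.2. Recovery of a low-rank matrix without incoherence

**Lemma 5.2.** *Let $S=\Theta_r^*$ and $F\in\mathcal H$.*

1. *If $\|F\|_2\le\mu$, then $\|\overline{\mathcal T}(S_o+F)-S_o\|_*\le16r\mu$.*
2. *If $\|F\|_2\le\mu/6$, then, for an absolute constant $C_2\ge16$,*
$$
\|\widetilde{\mathcal T}(S_o+F)-S_o\|_*\le C_2\,\mu\sum_{j\le r}\log(e+\lambda_j/\mu).
$$

*Proof.* For part 1, Weyl's inequality shows that at most $2r$ singular values of $Z_h=\Pi_hS+\Pi_hF$ exceed $\mu$. Thus
$$
\eta(Z_h)-\Pi_hS=\Pi_hF-\chi(Z_h)
$$
has rank at most $4r$ and operator norm at most $2\mu$. Summing over $h$ and using (3.1) proves the claim.

For part 2, let $M$ and $\Psi$ be as in (5.2) with $Y=S_o+F$, and put $Z=M+\Psi$. Then $M=\eta(Z)$, and $\chi(Z)=\Psi$ has zero diagonal. Since $Z_o=Y$,
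$$
Z=S+F+D
$$
for a diagonal matrix $D$. We bound the number of large entries of $D$, one scale at a time.

Fix $t\ge5\mu/6$, and set
$$
J=\{i:\ t<D_{ii}\le1.1t\},\qquad q=\#\{j\le r:\ \lambda_j>t/10\}.
$$
Let $\mathcal W$ be the space of vectors supported on $J$ and orthogonal to the first $q$ eigenvectors of $S$. Its codimension in $\mathbb R^J$ is at most $q$. For a unit vector $w\in\mathcal W$,
$$
|(Z-tI_d)w|\le|Sw|+|Fw|+|(D-tI_d)w|\le\frac t{10}+\frac\mu6+\frac t{10}\le\frac{2t}5.
$$

For every real $z$,
$$
\chi(z)\ge\chi(t)\,(1-2|z-t|/t).
$$
For $z\ge t$ this follows from monotonicity. For $0\le z\le t$ it follows from $\chi(z)\ge\chi(t)z/t$, and for $z<0$ from $\chi(|z|)\le\chi(t)\max\{1,|z|/t\}$. The spectral theorem and the Cauchy–Schwarz inequality now give
$$
w^T\chi(Z)w\ge\chi(t)\big(1-2|(Z-tI_d)w|/t\big)\ge\chi(t)/5\ge\mu/6.
$$

The principal submatrix of $\chi(Z)$ indexed by $J$ has trace zero and operator norm at most $\mu$. Computing its trace in an orthonormal basis adapted to $\mathcal W$ yields
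$$
0\ge(\#J-q)\mu/6-q\mu.
$$
Hence $\#J\le7q$. The same argument applies to $-Z$ and $-D$. Taking $t=(1.1)^l\,5\mu/6$ for $l=0,1,\dots$, we obtain
$$
\nu:=\#\{i:|D_{ii}|>5\mu/6\}\le14\sum_{j\le r}\#\{l\ge0:(1.1)^l<12\lambda_j/\mu\}\le C\sum_{j\le r}\log(e+\lambda_j/\mu).
$$

Thus $Z$ is the sum of a matrix of rank at most $r+\nu$ and a matrix of operator norm at most $\mu$. It follows that $\operatorname{rank}M\le r+\nu$. The matrix $(M-S)_o=F-\Psi$ has operator norm at most $2\mu$. By (5.1), its nuclear norm is at most $8(2r+\nu)\mu$. ∎

### 5.3. Recovery bound with two kinds of noise

**Proposition 5.3.** *Suppose that $\widehat\Sigma-\Sigma=E_1+E_2$ with $E_1,E_2\in\mathcal H$ and $\|E_2\|_2\le\mu$. Let $S=\Theta_r^*$ and $\Gamma=\mathcal T(S_o+E_2)-S_o$. Then*
$$
\|\mathcal T(\widehat\Sigma_o)-\Sigma_o\|_F^2\le\sum_{j>r}\lambda_j^2+2\|E_1\|_F^2+14\mu\|\Gamma\|_* .
$$

*Proof.* Put $\Xi=(\Theta^*-S)_o$ and $U=\mathcal T(\widehat\Sigma_o)-\mathcal T(S_o+E_2)$. The error matrix is $(U-\Xi)+\Gamma$.

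The two arguments of $\mathcal T$ differ by $\Xi+E_1$. Lemma 5.1 gives $\|U\|_F^2\le\langle U,\Xi+E_1\rangle$, and hence
$$
\|U-\Xi\|_F^2\le\|\Xi\|_F^2-\|U\|_F^2+2\langle U,E_1\rangle\le\|\Xi\|_F^2+\|E_1\|_F^2.
$$
The same lemma gives $\|U-\Xi-E_1\|_2\le4\mu$ and $\|\Gamma\|_2\le3\mu$. Therefore
$$
2\langle U-\Xi,\Gamma\rangle+\|\Gamma\|_F^2\le8\mu\|\Gamma\|_*+\|E_1\|_F^2+2\|\Gamma\|_F^2\le\|E_1\|_F^2+14\mu\|\Gamma\|_*.
$$
Add the two displays and use $\|\Xi\|_F^2\le\sum_{j>r}\lambda_j^2$. ∎

*Remark.* With probability exceeding $1-2\alpha$, the regularization parameter of [17] lies between $6\|\widehat\Sigma-\Sigma\|_2$ and $\bar\mu$, as shown in the proof of their Theorem 3.2. Take $\mu$ to be one sixth of it, and take $E_1=0$. Lemma 5.2(1) and Proposition 5.3 then give $\|\overline\Sigma-\Sigma\|_F^2\le\sum_{j>r}\lambda_j^2+\frac{224}{36}r\bar\mu^2$ for every $r$. This proves item 4 of Section 3.2.

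### 5.4. Proof of Theorem 3.1

Choose an absolute constant $K_0\ge1$ such that $14C_2\log(e+u)\le u^2/2$ for all $u\ge K_0$. Set $C_0=72K_0C_1^2$. The definition of $\mu$ gives $\delta\le\mu/C_0$ and $\delta\le\mu^2/C_0^2$.

Let $r_0=\#\{j:\lambda_j>K_0\mu\}$, and apply Theorem 2.2 with $A=\Theta^*_{r_0}$. Since $0\preceq V^*\preceq I_d$, we have $\|B\|_2\le1+K_0\mu$. Moreover,
$$
\max\{\delta(1+K_0\mu),\ \delta^2\}\le\frac{2K_0\mu^2}{C_0}=\frac{\mu^2}{36C_1^2}.
$$
Thus, with probability at least $1-\alpha$,
$$
\|E_1\|_F^2\le C_1^2\delta\sum_{j\le r_0}\lambda_j,\qquad\|E_2\|_2\le\mu/6. \tag{5.3}
$$

For the block estimator, set $w_j=\omega=1$. For the estimator (3.3), set $w_j=\log(e+\lambda_j/\mu)$ and $\omega=\log(e+1/\delta)$. On the event (5.3), Lemma 5.2 and Proposition 5.3 with $r=r_0$ bound the squared error by
$$
\sum_{j>r_0}\lambda_j^2+\sum_{j\le r_0}\big(14C_2\mu^2w_j+2C_1^2\delta\lambda_j\big). \tag{5.4}
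$$
It suffices to show that the $j$th term of (5.4) is at most $\min\{\lambda_j^2,\ C\delta(\omega+\lambda_j)\}$ for every $j$.

For $j>r_0$, monotonicity of $t^2/(1+t)$ gives
$$
\frac{\lambda_j^2}{1+\lambda_j}\le\frac{K_0^2\mu^2}{1+K_0\mu}\le K_0^2C_0^2\,\delta, \tag{5.5}
$$
as required.

For $j\le r_0$, each of the two summands is at most $\lambda_j^2/2$, by the choices of $K_0$ and $C_0$. Also $\delta\le\mu\le\lambda_j$, so
$$
w_j\le\omega+\log(1+\lambda_j)\le\omega+\lambda_j,\qquad\delta w_j\le\mu w_j\le2\lambda_j.
$$
Consequently $\mu^2w_j=C_0^2\delta(w_j+\delta w_j)\le C_0^2\delta(\omega+3\lambda_j)$. This proves (3.4) and (3.5). ∎

### 5.5. Proof of Theorem 3.2

The sequence $\varepsilon_j^2=\min\{\lambda_j^2,\delta(1+\lambda_j)\}$ is nonincreasing. Let $r_1=\#\{j:\lambda_j>\mu/4\}$, so that $r_1\ge r_0$. For $j\le r_1$ we have $\delta\le\mu\le4\lambda_j$. Together with (5.5), this gives
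$$
\mu^2+\delta\lambda_j\le C\varepsilon_j^2\quad(j\le r_1),\qquad\lambda_j^2\le C\varepsilon_j^2\quad(j>r_1). \tag{5.6}
$$

Suppose first that $k\le r_1$. By Lemma 5.1, $\|\overline\Sigma-\widehat\Sigma\|_{(k)}\le2\mu\sqrt k$. Since $\lambda_j(\Sigma)\le1+\lambda_j$, inequality (2.2) gives, with probability at least $1-\alpha$,
$$
\|\overline\Sigma-\Sigma\|_{(k)}^2\le C\sum_{j\le k}(\mu^2+\delta\lambda_j).
$$
Now apply (5.6).

Suppose next that $k>r_1$, and work on the event (5.3). Put $S=\Theta_{r_1}^*$ and $\Xi=(\Theta^*-S)_o$. By (5.1), $\|\Xi+E_2\|_2\le\mu$. Lemmas 5.1 and 5.2(1) show that $\Gamma=\overline{\mathcal T}(S_o+\Xi+E_2)-S_o$ satisfies
$$
\|\Gamma\|_F^2\le\|\Gamma\|_2\|\Gamma\|_*\le48r_1\mu^2.
$$
By Lemma 5.1, $\overline{\mathcal T}$ is a contraction in Frobenius norm. Hence
$$
\|\overline\Sigma-\Sigma\|_{(k)}\le\|E_1\|_F+\|\Gamma\|_F+\|\Xi\|_{(k)}.
$$
By (5.3) and (5.6), the squares of the first two terms are at most $C\sum_{j\le r_1}\varepsilon_j^2$. By (5.1) and (5.6),
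$$
\|\Xi\|_{(k)}^2\le4\sum_{r_1<j\le\min(r_1+k,\,d)}\lambda_j^2\le C\sum_{j\le k}\varepsilon_j^2.
$$
This proves (3.6). ∎

## 6. Proof of Theorem 3.3

We use Assouad's method [15, Section 2.7]. The hypotheses differ only in the signs of loadings, so the diagonal component stays fixed. We may assume $\ell_1>0$. In this section, $\varepsilon_j^2=\min\{\ell_j^2,(1+\ell_j)d/n\}$.

*The hypotheses.* Let $p$ be the power of two with $d/4<p\le d/2$. Put $q=\min(k,p)$ and $c=2^{-9}$. For $j\le q$, define $a_j\ge b_j\ge0$ by
$$
a_j^2=c\,\ell_j,\qquad b_j^2=c\,\varepsilon_j^2/\ell_j,
$$
with $b_j=0$ if $\ell_j=0$. Fix a $p\times q$ matrix $O$ with orthonormal columns and entries $\pm p^{-1/2}$. For $\Omega\in\{\pm p^{-1/2}\}^{p\times q}$, set
$$
L_\Omega=\begin{pmatrix}O\operatorname{diag}(a_j)\\ \Omega\operatorname{diag}(b_j)\\0\end{pmatrix}\in\mathbb R^{d\times q}.
$$
The squared row norms do not depend on $\Omega$ and are at most $cd/p\le1/2$. Hence there is one diagonal matrix $V\succeq I_d/2$ such that every $\Sigma_\Omega=L_\Omega L_\Omega^T+V$ is a correlation matrix.

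If $\|\Omega\|_2\le8$, then $L_\Omega^TL_\Omega\preceq65c\operatorname{diag}(\ell_1,\dots,\ell_q)$, and so $\Sigma_\Omega\in\mathcal C(\ell)$. Give $\Omega$ the uniform distribution. Hoeffding's inequality and $1/4$-nets of the two unit spheres [16, Section 4.4] give
$$
\mathbb P\{\|\Omega\|_2>8\}\le9^{2p}e^{-8p}\le1/12. \tag{6.1}
$$

*Neighboring hypotheses.* Let $\Sigma,\Sigma'$ correspond to sign matrices that differ in one entry of column $j$. Let $v,v'$ be the $j$th columns of their loading matrices, and put $z=v'-v$. Then
$$
\Sigma'-\Sigma=zv'^T+vz^T,\qquad|z|^2=4b_j^2/p.
$$
Since $\Sigma\succeq vv^T$ and $\Sigma\succeq I_d/2$, we have $v^T\Sigma^{-1}v\le\min(1,\ell_j)$ and $z^T\Sigma^{-1}z\le2|z|^2$. The same bounds hold for $v'$ and $\Sigma'$. The sum of the two Kullback–Leibler divergences between the laws of the samples is therefore
$$
\frac n2\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\big\|_F^2\le\frac{16n\,b_j^2\min(1,\ell_j)}p\le\frac{32cd}p\le\frac14.
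$$
Pinsker's inequality, applied to the smaller divergence, bounds the total variation distance by $1/4$.

*Reduction to testing.* Let $\widehat\Omega$ minimize $\|\check\Sigma-\Sigma_{\Omega'}\|_{(k)}$ over all sign matrices $\Omega'$. The total variation bound implies that $\mathbb P\{\widehat\Omega_{ij}\ne\Omega_{ij}\}\ge3/8$ for every $i,j$. Thus
$$
\rho=\frac{\sum_{i\le p}\sum_{j\le q}\varepsilon_j^2\,\mathbf 1\{\widehat\Omega_{ij}\ne\Omega_{ij}\}}{p\sum_{j\le q}\varepsilon_j^2}
$$
lies in $[0,1]$ and has mean at least $3/8$. It follows that $\mathbb P\{\rho\ge1/16\}\ge1/3$.

The matrix $\Sigma_{\widehat\Omega}-\Sigma_\Omega$ contains the block $(\widehat\Omega-\Omega)\operatorname{diag}(a_jb_j)O^T$. This block has rank at most $k$, so its Ky Fan $(2,k)$-norm equals its Frobenius norm. Since $q\ge k/4$ and the $\varepsilon_j$ are nonincreasing,
$$
4\|\check\Sigma-\Sigma_\Omega\|_{(k)}^2\ge\|\Sigma_{\widehat\Omega}-\Sigma_\Omega\|_{(k)}^2\ge4c^2\rho\sum_{j\le q}\varepsilon_j^2\ge c^2\rho\sum_{j\le k}\varepsilon_j^2.
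$$
By (6.1), with probability at least $1/3-1/12=1/4$, we have both $\Sigma_\Omega\in\mathcal C(\ell)$ and
$$
\|\check\Sigma-\Sigma_\Omega\|_{(k)}^2\ge2^{-24}\sum_{j\le k}\varepsilon_j^2 .
$$
Hence this inequality holds with probability at least $1/4$ under some fixed $\Sigma_\Omega\in\mathcal C(\ell)$. ∎
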